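# What Is a Prior Worth to a Fairness Monitor? Tight Bounds for Dirichlet Priors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Henzinger, Karimi, Kueffner, and Mallik monitor arithmetic expressions over the transition probabilities of an unknown Markov chain in two ways. A frequentist monitor must be correct for every chain, while a Bayesian monitor may rely on a prior. We determine how large the Bayesian advantage can be for their Dirichlet priors with integer parameters, comparing errors with high probability under the prior. Let $d$ be the degree of the expression, $w$ the prior weight of a state, and $\delta$ a small failure probability.

For every such prior, every $s\ge1$, and $d\ge C\sqrt s$, we construct a one-variable expression of size $O(d)$ on which a Bayesian monitor has error $e^{-\Omega(d/\sqrt s)}$ without any observation. Every frequentist monitor still has constant error after $sw\ln(1/\delta)$ visits.

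This lower bound is tight. We give a frequentist monitor that matches any Bayesian monitor with $b$ visits per state after $O((b+d^2w)\ln(1/\delta))$ visits per state. The expression may contain division, and the constants do not depend on the number of states or variables. The monitor evaluates the expression on a random complex disc through a posterior sample.

## 1 Introduction

A fairness monitor watches one run of a deployed decision maker and reports an interval for its bias. Henzinger et al. [7] model the run as a path of an unknown Markov chain. They describe the bias by a *probabilistic specification expression* (PSE), an arithmetic expression over the transition probabilities. They build frequentist and Bayesian monitors, and point out that the Bayesian one converges faster when its prior fits the system. They leave open the convergence speed of the Bayesian monitor, and of the frequentist monitor in the presence of division.

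How much of the Bayesian advantage could a better frequentist monitor recover? We give the Bayesian monitor its best case, in which the chain really is drawn from its prior. The frequentist monitor must remain correct for every chain, but its error is measured on the same random chain.

For a coin, a Beta prior of weight $w$ acts like $w$ extra tosses. One might expect the same for every PSE. One might also expect the advantage to grow with the number of variables, since the frequentist monitor must allow for all values of all of them. We show that the worst-case advantage is of order $d^2w$, where $d$ is the degree of the PSE.

Our results concern independent Dirichlet rows with positive integer parameters, as in [7]. They also cover known sparse graphs, provided the row weights are at least logarithmic in the number of monitored states (Assumption 1). The error bounds below hold with high probability under the prior, for small $\delta$.

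- **A lower bound for frequentist monitors** (Thm. 1). On some one-variable PSEs of size $O(d)$, a frequentist monitor of confidence $1-\delta$ needs $\Omega(d^2w\ln(1/\delta))$ visits to match a Bayesian monitor that has seen nothing. With $sw\ln(1/\delta)$ visits, where $1\le s\ll d^2$, its error is larger by a factor $e^{\Omega(d/\sqrt s)}$.
- **A lower bound for all monitors** (Thm. 2). For every PSE, a monitor with $b$ visits per state cannot beat, by more than a constant factor, the first-order standard error of a sample of size $b+d^2w$.
- **A matching frequentist monitor** (Thms. 3 and 4). It is correct for every chain and reaches this error after $O((b+d^2w)\ln(1/\delta))$ visits per state. For division-free PSEs and $s$ above a constant, it loses only a factor $O(e^{O(d/\sqrt s)})$ when both monitors have about $sw$ visits.

In particular, we obtain a convergence bound for PSEs with division, for a new monitor and for chains typical of the prior. The results are theoretical: we have not optimized the constants or run experiments. The proofs are collected in the appendix.

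### 1.1 Motivating Examples

**Many variables, low degree.** A bank serves two groups in each of $p$ regions. The mean squared violation of demographic parity is
$$\varphi=\frac1p\sum_{r=1}^p\big(v_{g_ry}-v_{\bar g_ry}\big)^2 .$$
Fix the confidence level. With about $n$ applicants from each group and region, the Hoeffding radius of [7] has order at least $1/\sqrt n$. With a known graph and prior weights of order $\log p$, our monitor typically has error $O(1/\sqrt{pn})$ once $n\ge C\log p$. It needs no analysis specific to this expression.

**One variable, high degree.** Let $v$ have a uniform prior, let $T_r$ be the Chebyshev polynomial of degree $r$, and put $\varphi=T_r(2v-1)^{2l}$. For most $v$, this value is exponentially small in $l$, so a Bayesian monitor can report a tiny interval at once. However, every $v$ is within $O(1/r)$ of a point where $\varphi=1$. A frequentist monitor needs about $r^2$ observations to exclude that point. This PSE is artificial, but it shows what a monitor for the whole language must pay.

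### 1.2 Related Work

Albarghouthi and Vinitsky [2] monitor fairness by combining intervals for individual probabilities. The frequentist monitor of [7] instead aggregates samples along the syntax tree, and its extended version [8] adds guarantees that hold at all times simultaneously. Kueffner et al. [13] construct confidence sequences for entire transition matrices. Cano et al. [4] prove minimax bounds for monitoring discounted sums. We know of no earlier bound on the gap between the best frequentist and the best Bayesian monitor.

Using a prior to shorten intervals while keeping frequentist coverage is an idea of Pratt [17], developed by Yu and Hoff [20] among others. For a fixed regular model, the Bernstein–von Mises theorem says that the two approaches agree in the limit. They can disagree when there are many parameters [5,18]. Our comparison holds at finite sample sizes and uniformly over PSEs.

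Several of our tools have precedents. Stefanski [19] adds imaginary Gaussian noise to obtain unbiased estimates of entire functions of a normal mean. We use a whole disc of complex multiples of the noise, which gives coverage without any variance bound. Functions on the complex tangent lines of a circle arise in work on the exponential Radon transform [1,15], which suggested Lem. 1. The auxiliary function in its proof is classical in the study of analytic capacity [16].

Rotating a pair of Gaussians to reduce a multivariate polynomial to a trigonometric one is the method behind Kane's noise-sensitivity bound [9]. Kelley and Meka [11] prove related local stability results for Gaussian polynomials. Lem. 5 is a result of this kind for complex lines and Dirichlet rows.

## 2 Preliminaries

We write $C$ for absolute constants and $C_\gamma,c_\gamma$ for positive constants depending only on $\gamma$. Their values may change between occurrences. The imaginary unit is $\mathrm i$, and $[a\pm\varepsilon]=[a-\varepsilon,a+\varepsilon]$.

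### 2.1 Markov chains as lists of successors

A Markov chain has a finite state space $Q$, a fixed initial state, and a transition matrix $M$. By default every edge is possible. Edges known to be absent may be deleted, and then "every chain" refers to the remaining graph.

Give each state $i$ an infinite *list* of independent successors with law $M_i$. The run uses the next unread entry whenever it leaves $i$. We call the number $c_i(t)$ of entries read from this list by time $t$ the number of *visits* to $i$.

### 2.2 Monitors

A monitor is a randomized online algorithm that outputs an interval $J_t$ after $t$ transitions. It may output $\mathbb R$. Its *error* is the radius of $J_t$. Our lower bounds place no limit on its computational resources.

## 3 Specifications and Problem Formulation

### 3.1 Probabilistic Specification Expressions

A PSE is built from real constants and variables $v_{ij}$ using addition, subtraction, multiplication, and reciprocals of monomials [7]. Its size is the number of operators. Its value $\varphi(M)$ is obtained by substituting $M_{ij}$ for $v_{ij}$. Let $I$ be the set of states $i$ for which some $v_{ij}$ occurs in $\varphi$.

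Write $\varphi=\varphi_1/\varphi_0$, where $\varphi_1$ is a polynomial and $\varphi_0$ is a monomial, both with nonnegative exponents. Put
$$d=\max(\deg\varphi_0,\deg\varphi_1),\qquad d_0=\deg\varphi_0 .$$
By induction on the syntax, one can take $d$ to be at most the number of variable occurrences. For division-free PSEs, $d_0=0$. We consider only chains with $\varphi_0(M)\neq0$, and we assume that $\varphi$ is not constant on them.

For positive sample sizes $n=(n_i)_{i\in I}$, the *first-order standard error* $\sigma_n(M)$ is given by
$$\sigma_n(M)^2=\sum_{i\in I}\frac{\nu_i(M)}{n_i},\qquad 
\nu_i(M)=\operatorname*{Var}_{j\sim M_i}\Big(\frac{\partial\varphi}{\partial v_{ij}}(M)\Big).$$
Since $\varphi$ is rational and nonconstant, $\sigma_n(M)>0$ for almost every $M$.

### 3.2 The Comparison Problem

**Assumption 1 (Prior).** The rows of $M$ are independent, and row $i$ is Dirichlet with positive integer parameters $\theta_{ij}$. The *weights* $w_i=\sum_j\theta_{ij}$ satisfy $w_i\ge\max(2,\ln|I|)$ for $i\in I$.

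In the model of [7] all edges are possible, so $w_i\ge|Q|$ and the condition on the weights is automatic.

We write $\mathbb P_M$ for probabilities under a fixed chain, and $\mathbb P$ when $M$ is also drawn from the prior. A monitor of confidence $1-\delta$ is *frequentist* if $\mathbb P_M(\varphi(M)\in J_t)\ge1-\delta$ for all $M$ and $t$. It is *Bayesian* if $\mathbb P(\varphi(M)\in J_t\mid\text{observed path})\ge1-\delta$ for all $t$.

**Problem 1.** Suppose a Bayesian monitor has seen at most $b_i$ visits to each $i\in I$. How many visits does a frequentist monitor need to have no larger error, with high probability under $\mathbb P$?

## 4 Lower Bounds

### 4.1 The Main Principle

A Bayesian monitor may ignore a set of chains of small prior mass. A frequentist monitor can exclude their values only when the observations rule them out. A polynomial of degree $d$ can have order $d$ narrow peaks in the range where the prior is concentrated. Resolving these peaks takes $d$ times the resolution of the prior, and hence $d^2$ times its weight.

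For the second bound, take two independent draws from the posterior. A monitor that is often accurate must often be accurate for both. After about $d^2w_i$ visits to each state, the PSE is typically close to linear between the two draws. Their values then differ by order $\sigma_n(M)$.

### 4.2 The Bounds

**Theorem 1 (Frequentist monitors).** Let $\gamma\in(0,1)$, $s\ge1$, and $d\ge C_\gamma\sqrt s$. Take any prior with independent Dirichlet rows and positive integer parameters, and any edge $(i,j)$ such that $i$ has at least two possible successors. There is a division-free PSE $\varphi$ in the single variable $v_{ij}$, of degree at most $d$ and size at most $2d$, with the following properties.

(a) $\mathbb P(0\le\varphi(M)\le\varepsilon)\ge1-\gamma$, where $\varepsilon=e^{-c_\gamma d/\sqrt s}<1/2$.

(b) For every $\delta\in(0,1)$, every frequentist monitor of confidence $1-\delta$, and every $t$,
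$$\mathbb P\big(c_i(t)\le s\,w_i\ln(1/\delta)\ \text{ and the error at time $t$ is below }1/4\big)\le\gamma+\delta+\delta^{1/3}.$$

By (a), a Bayesian monitor of confidence $1-\gamma$ may output $[0,\varepsilon]$ at time zero.

**Theorem 2 (All monitors).** Under Assumption 1, for every PSE, every monitor, every $b\in\mathbb N^I$, every $t$, and every $\gamma\in(0,1)$, the following event has $\mathbb P$-probability at most $\gamma$:
$$c_i(t)\le b_i\ \text{ for all }i\in I,\qquad \varphi(M)\in J_t,\qquad \operatorname{radius}(J_t)\le c_\gamma\,\sigma_{b+d^2w}(M).$$

## 5 Frequentist Monitoring with a Prior

### 5.1 The Main Principle

Consider first a Gaussian problem. We observe $X=\mu+h$, where $h$ is standard Gaussian in any dimension, and we want an interval for a polynomial $f(\mu)$. Draw an independent copy $h'$ of the noise. We can evaluate $f(X+zh')$ for every complex $z$.

Give the plane $\mu+ah+bh'$ the coordinates $(a,b)$. The unknown point $\mu$ is the origin, and the line $X+zh'$ is the tangent $a=1$ to the unit circle. Because $(h,h')$ is rotation invariant, this tangent behaves like a uniformly random one. The equation $f=f(\mu)$ defines a complex curve through the origin. The next lemma says that such a curve meets most tangents near the circle, whatever its degree.

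**Lemma 1 (Tangent discs).** Let $p$ be a polynomial on $\mathbb C^2$ with $p(0,0)=0$. For at least three quarters of the angles $\alpha\in[0,2\pi)$, there is a complex $z$ with $|z|\le20$ and
$$p(\cos\alpha-z\sin\alpha,\ \sin\alpha+z\cos\alpha)=0 .$$

Thus, with probability at least $3/4$, the true value $f(\mu)$ is among the values $f(X+zh')$ with $|z|\le20$. Complex values of $z$ are needed, as $p=a^2+b^2$ shows.

To apply this to Markov chains, we write $M_{ij}$ as a normalized squared length of a vector in $\mathbb R^{2\theta_{ij}}$. A Poisson number of observations lets us simulate exactly the length of a Gaussian perturbation of that vector.

### 5.2 Implementation of the Monitor

**Algorithm `DiscMonitor`.** The parameters are $\varphi,\theta,\delta$ and positive sample sizes $(n_i)_{i\in I}$. Put $s_i=n_i/w_i$, and let $m$ be the least odd integer with $m\ge8\ln(1/\delta)$. All random draws are independent.

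*Init.* For each of $m$ rounds and each $i\in I$, draw $R_i\sim\chi^2_{2w_i}$ and then $L_i\sim\mathrm{Poisson}(s_iR_i/2)$. Assign the next $L_i$ entries of list $i$ to that round.

*Next.* Count each observed transition $(i,j)$ in the counter $K_{ij}$ of its round. Output $\mathbb R$ until all assigned entries have been seen. Then compute one interval per round:

1. Draw $A_{ij}\sim\chi^2_{2(\theta_{ij}+K_{ij})}$, $B_{ij}\sim\chi^2_{2\theta_{ij}-1}$, and $Z_{ij}\sim\mathcal N(0,1)$. Set
$$q_{ij}(z)=\big(\sqrt{A_{ij}}+zZ_{ij}\big)^2+z^2B_{ij},\qquad q_i=\sum_jq_{ij},\qquad F=\varphi\big((q_{ij}/q_i)_{i,j}\big).$$
2. Call the round *regular* on a disc if no $q_i$, and no $q_{ij}$ whose variable occurs in $\varphi_0$, vanishes there. If the round is not regular on $|z|\le30$, its interval is $\mathbb R$.
3. Otherwise its interval is $[F(0)\pm\varepsilon]$, where
$$\varepsilon^2=\frac1{2\pi}\int_0^{2\pi}\big|F(30e^{\mathrm i\alpha})-F(0)\big|^2\,d\alpha .$$

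From then on, output the interval from the median of the lower endpoints to the median of the upper endpoints.

The monitor uses real registers and continuous random draws, but it never expands $\varphi$ into monomials. Suppose $\varphi$ has $\ell$ variable occurrences. After merging the unmentioned successors of each state, $O(\ell m)$ counters suffice. The function $F$ is univariate and rational of degree at most $2\ell$, so the integral can be computed with polynomially many arithmetic operations [3].

**Theorem 3 (Correctness).** For all positive integer parameters $\theta$, all positive sample sizes $n$, and every chain $M$ with $\varphi_0(M)\ne0$, `DiscMonitor` satisfies
$$\mathbb P_M\big(\varphi(M)\in J_t\text{ for all }t\big)\ge1-\delta .$$

**Theorem 4 (Convergence speed).** Let Assumption 1 hold, let $\gamma\in(0,1)$, and suppose $s:=\min_i n_i/w_i\ge C_\gamma(1+d_0)^2$. With $\mathbb P$-probability at least $1-\gamma$, once every $i\in I$ has been visited $C_\gamma n_i\ln(2/\delta)$ times, the error of `DiscMonitor` is at most
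$$C_\gamma\,e^{C_\gamma d/\sqrt s}\,\sigma_n(M).$$

A wrong prior can therefore cost precision, but never correctness. To keep refining the output, one can run copies with $n=2^rw$ for $r=1,2,\dots$, give them failure probabilities summing to $\delta$, and intersect their intervals.

Thms. 2 and 4 together answer Problem 1.

**Corollary 1 (The value of the prior).** Let Assumption 1 hold. Fix $\gamma\in(0,1)$, $b\in\mathbb N^I$, a time $t$, and any Bayesian monitor of confidence $1-\delta'$. Let $\varepsilon_B$ be its error at time $t$ if $c_i(t)\le b_i$ for all $i\in I$, and $\infty$ otherwise. Each of the following holds with $\mathbb P$-probability at least $1-\gamma-\delta'$.

(a) With $n=C_\gamma(b+d^2w)$, `DiscMonitor` has error at most $\varepsilon_B$ after $O_\gamma\big((b_i+d^2w_i)\ln(2/\delta)\big)$ visits to each $i\in I$.

(b) Suppose $\varphi$ is division-free and $n=b=sw$ with $s\ge C_\gamma$. Then `DiscMonitor` has error at most $C_\gamma e^{C_\gamma d/\sqrt s}\varepsilon_B$ after $O_\gamma(b_i\ln(2/\delta))$ visits to each $i\in I$.

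Thm. 1 shows that the term $d^2w_i\ln(2/\delta)$ in (a) and the exponent $d/\sqrt s$ in (b) have the optimal order in the worst case, for small fixed $\gamma,\delta'$ and small $\delta$.

## 6 Conclusion

At fixed confidence levels, and up to a constant factor in the number of visits, a correct prior satisfying Assumption 1 is worth at most order $d^2$ times its weight. For some PSEs it is worth that much. For criteria of bounded degree, such as demographic parity and disparate impact, correctness on every chain thus costs a constant factor in the total of visits and prior weight.

Two questions remain. The radius 20 in Lem. 1 enters the sample size quadratically, so its optimal value matters in practice. It is also open whether a similar comparison holds for priors that correlate the rows.

## A Appendices

### A.1 Additional Technical Preliminaries

We use three known facts.

**(F1)** A log-concave density on $\mathbb R$ with variance one is at most one [14, Lem. 5.5]. A log-concave density on $\mathbb R^2$ with mean zero and identity covariance is at most $Ce^{-|x|/C}$ [12, Thm. 2]. Products and linear images of log-concave laws are log-concave.

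**(F2)** (Kolmogorov; see [10, Ch. III].) Let $f$ be holomorphic near the closed unit disc, with $f(0)=0$. For the uniform measure on the circle, $\Pr(|\operatorname{Re}f|>\lambda)\le C\,\mathbb E|\operatorname{Im}f|/\lambda$.

**(F3)** Let $u\ge0$ be Lipschitz and subharmonic on $|z|\le2R$. Then $\max_{|z|\le R}\sqrt u$ is at most $C$ times the area average of $\sqrt u$ over $|z|\le2R$ [6, Thm. 4.1, with exponent $1/2$].

Assumption 1 gives $|I|\le e^{w_i}$ and $w_i\ge2$. Hence
$$\sum_{i\in I}x^{w_i}\le(ex)^2\qquad\text{for }0\le x\le1/e.\tag{1}$$
The block lengths of the monitor satisfy
$$\mathbb E\,u^{L_i}=(1+s_i(1-u))^{-w_i}\qquad\text{for }0<u<1+1/s_i.\tag{2}$$

### A.2 The Lower Bound for Frequentist Monitors

**Proof of Thm. 1.** The variable $v=M_{ij}$ has a log-concave Beta law, with mean $\mu$ and variance $\varsigma^2=\mu(1-\mu)/(w_i+1)$. Since $\mu,1-\mu\ge1/w_i$, we have $\varsigma\le\min(\mu,1-\mu)$. Put
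$$\beta=\gamma/4,\quad a=\beta^{-1/2},\quad \eta=\frac{\beta}{2a},\quad r_0=\frac{\pi a}{\beta},\quad r=\lceil r_0\sqrt{3s}\rceil,\quad l=\Big\lfloor\frac d{2r}\Big\rfloor,$$
and define
$$\varphi=T_r(y)^{2l},\qquad y=\frac{v-\mu}{a\varsigma}.$$
The degree is at most $d$, and Horner's rule gives size at most $2d$.

Call $M$ *good* if three conditions hold.

1. $|y|\le1$, so that $y=\cos\vartheta$ with $\vartheta\in[0,\pi]$. By Chebyshev's inequality this fails with probability at most $\beta$.
2. $\operatorname{dist}(r\vartheta,\pi\mathbb Z)\ge\eta$. The excluded angles have total length $2\eta$, and $\vartheta$ has density at most $a$ by (F1). This excludes probability at most $\beta$.
3. $v\ge\beta\mu$ and $1-v\ge\beta(1-\mu)$. The survival function $S$ of $v$ is log-concave with $S(0)=1$, so $S(x+x')\le S(x)S(x')$. Thus $\mu\le x+S(x)\mu$, that is, $\mathbb P(v\le x)\le x/\mu$. The same applies to $1-v$, so this condition fails with probability at most $2\beta$.

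Hence $M$ is good with probability at least $1-\gamma$. For good $M$ we have $0\le\varphi(M)=\cos^{2l}(r\vartheta)\le e^{-l\eta^2}$. For $d\ge C_\gamma\sqrt s$ we have $l\ge d/(4r)$, and (a) follows.

For (b), fix a good $M$. Moving $\vartheta$ to the nearest multiple of $\pi/r$ gives a point $v'$ with $\varphi(v')=1$ and
$$|v-v'|\le\frac{\pi a\varsigma}{2r}=\frac{\beta\varsigma}2\cdot\frac{r_0}r .$$
By condition 3, $v'\ge\beta\mu/2$ and $1-v'\ge\beta(1-\mu)/2$. Obtain $M'$ from $M$ by replacing $v$ with $v'$ and rescaling the rest of row $i$. For one entry of list $i$, the likelihood ratio of $M$ to $M'$ has second moment, under $M'$, equal to
$$1+\frac{(v-v')^2}{v'(1-v')}\le1+\frac{(r_0/r)^2}{w_i+1}\le1+\frac1{3sw_i}.$$

Let $N=\lfloor sw_i\ln(1/\delta)\rfloor$ and $E=\{c_i(t)\le N,\ 1\notin J_t\}$. This event is determined by the first $N$ entries of list $i$, the other lists, and the monitor's randomness. Correctness on $M'$ gives $\mathbb P_{M'}(E)\le\delta$. By Cauchy–Schwarz,
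$$\mathbb P_M(E)\le\big(\delta\,e^{N/(3sw_i)}\big)^{1/2}\le\delta^{1/3}.$$
Also $\mathbb P_M(\varphi(M)\notin J_t)\le\delta$. An interval containing both $\varphi(M)<1/2$ and $1$ has radius at least $1/4$. Averaging over $M$ proves (b). ∎

### A.3 Correctness of the Monitor

**Proof of Lem. 1.** For $\zeta\ne0$, let $P(\zeta,z)=p(a,b)$, where
$$a+\mathrm ib=\zeta(1+\mathrm iz),\qquad a-\mathrm ib=(1-\mathrm iz)/\zeta.\tag{3}$$
For $\zeta=e^{\mathrm i\alpha}$, this $(a,b)$ is the point in the statement.

Suppose the lemma fails. The set of angles without a zero is open and has normalized measure above $1/4$. It therefore contains a finite union $E$ of disjoint closed arcs of measure exactly $1/4$. On the Riemann sphere minus $E$, define
$$H(\zeta)=\frac1{2\pi}\int_E\frac{e^{\mathrm i\alpha}+\zeta}{e^{\mathrm i\alpha}-\zeta}\,d\alpha,\qquad f=\tan\frac{\pi H}4 .$$
The Poisson formula gives $|\operatorname{Re}H|<1$, so $f$ is holomorphic and $|f|<1$. With $u=\tan(\pi/16)$, we have $f(0)=u$ and $f(\infty)=-u$. Put
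$$z(\zeta)=-\mathrm i+\mathrm i\,\frac{(f(\zeta)-u)^2}{2u^2}.$$
Then $|z(\zeta)|\le1+(1+1/u)^2/2<20$. Moreover, $1-\mathrm iz(\zeta)=O(\zeta^2)$ at $0$, and $1+\mathrm iz(\zeta)=O(1/\zeta)$ at $\infty$. Both expressions in (3) thus extend holomorphically to $0$ and $\infty$, and both vanish at $0$. So $G(\zeta)=P(\zeta,z(\zeta))$ is holomorphic on the sphere minus $E$, and $G(0)=0$.

By compactness, the arcs have disjoint, thin, simply connected neighbourhoods $U$, avoiding $0$ and $\infty$, such that $P$ has no zero on $U\times\{|z|\le20\}$. This product is simply connected, so $P$ has a continuous logarithm on it. Surround each arc by a Jordan curve in $U\setminus E$. Along each curve $G$ has a continuous logarithm, and hence winding number zero. By the argument principle, $G$ has no zero outside the curves. This contradicts $G(0)=0$. ∎

We next set up the Gaussian representation. Vectors $x$ have blocks $x_{ij}\in\mathbb C^{2\theta_{ij}}$ for $i\in I$, and $x_i=(x_{ij})_j$ has dimension $2w_i$. The form $\langle x,y\rangle=\sum_r x_ry_r$ is bilinear. Put
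$$\Pi(x)_{ij}=\frac{\langle x_{ij},x_{ij}\rangle}{\langle x_i,x_i\rangle},\qquad\Phi=\varphi\circ\Pi .$$
Rescaling a row $x_i$ does not change $\Phi$, so $\langle\nabla_i\Phi(x),x_i\rangle=0$. Regularity of a line $x(z)$ is defined as in the algorithm, with $q_{ij}=\langle x_{ij}(z),x_{ij}(z)\rangle$.

**Lemma 2.** Fix $M$, and draw independent $R_i\sim\chi^2_{2w_i}$. Given these, let the $g_{ij}$ be independent and uniform on the real spheres of radius $\sqrt{R_iM_{ij}}$. Let $h,h'$ be independent standard Gaussian vectors, and put $x_i=\sqrt{s_i}\,g_i+h_i$. The polynomials $q_{ij}(z)$ of one round have the same joint law as
$$\langle x_{ij}+zh'_{ij},\,x_{ij}+zh'_{ij}\rangle .$$
Moreover, $\Pi(g)$ agrees with $M$ on the rows in $I$. If $M$ is drawn from the prior, then $g$ is standard Gaussian.

*Proof.* Given $R$, the counts $K_{ij}$ are independent Poisson variables with means $s_iR_iM_{ij}/2$. By the Poisson mixture formula for the noncentral chi-square law, the $A_{ij}$ are independent noncentral $\chi^2_{2\theta_{ij}}$ variables with noncentrality $s_iR_iM_{ij}$. This is also the law of the $|x_{ij}|^2$.

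Given $x$, the component of $h'_{ij}$ along $x_{ij}$ is standard normal. The squared length of the remainder is an independent $\chi^2_{2\theta_{ij}-1}$. These play the roles of $Z_{ij}$ and $B_{ij}$.

The identity for $\Pi(g)$ is immediate. Under the prior, the $R_iM_{ij}$ are independent $\chi^2_{2\theta_{ij}}$ variables, so $g$ is standard Gaussian. ∎

**Proof of Thm. 3.** Define each round's interval from the lists, whether or not the run reads all its entries. The block lengths are drawn in advance, so the rounds are independent under $\mathbb P_M$.

In a regular round, write $F(z)=\sum_r a_rz^r$. Parseval's identity gives $\varepsilon^2=\sum_{r\ge1}|a_r|^230^{2r}$. For $|z|\le20$, Cauchy–Schwarz yields
$$|F(z)-F(0)|^2\le\varepsilon^2\sum_{r\ge1}(4/9)^r\le\varepsilon^2.\tag{4}$$

The function
$$\Psi(x)=\Big(\prod_{i\in I}\langle x_i,x_i\rangle\Big)^d\,\big(\varphi_1-\varphi(M)\varphi_0\big)(\Pi(x))$$
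is a polynomial in $x$. In the notation of Lem. 2, put $p(a,b)=\Psi\big((\sqrt{s_i}g_i+ah_i+bh'_i)_i\big)$. Then $p(0,0)=0$.

Suppose $p(1,z)=0$ for some $|z|\le20$. Then either the round is not regular, or $F(z)=\varphi(M)$. By (4), its interval contains $\varphi(M)$ in both cases.

Replacing $(h,h')$ by $(h\cos\alpha+h'\sin\alpha,\,-h\sin\alpha+h'\cos\alpha)$ preserves the law of $(g,h,h')$. It turns $p(1,z)$ into the expression in Lem. 1. Averaging over $\alpha$ shows that a round misses $\varphi(M)$ with probability at most $1/4$.

By Hoeffding's inequality, more than half of the rounds contain $\varphi(M)$, except with probability $e^{-m/8}\le\delta$. The median interval then contains it too. Every other output is $\mathbb R$. ∎

### A.4 Stability along Random Complex Lines

The degree of a trigonometric polynomial $\sum_k a_ke^{\mathrm i\langle k,x\rangle}$ is the largest $\|k\|_1$ with $a_k\ne0$.

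**Lemma 3.** Let $W\not\equiv0$ be a trigonometric polynomial of degree at most $D$, and let $x$ be uniform on $[0,2\pi)^I$. For all $\zeta\in\mathbb C^I$ and $\lambda>0$,
$$\Pr\big(\ln|W(x+\zeta)/W(x)|>\lambda\big)\le CD\|\zeta\|_\infty/\lambda .$$

*Proof.* By passing through $x+\operatorname{Re}\zeta$, it suffices to treat real and purely imaginary $\zeta$. By rational approximation and Fatou's lemma, assume $\zeta=au$, where $u$ is an integer vector and $a$ is a real or imaginary scalar. Replace $x$ by $x+yu$ with $y$ uniform on $[0,2\pi)$, and condition on $x$. With $D'=D\|u\|_\infty$,
$$W(x+yu)=c\,e^{\mathrm ij_0y}\prod_{j=1}^J(e^{\mathrm iy}-r_j),\qquad |j_0|\le D',\quad J\le2D' .$$
We need the bound $CD'|a|/\lambda$ for the shift $y\mapsto y+a$.

*Imaginary shift.* The shift multiplies $e^{\mathrm iy}$ by some $\varrho>0$ with $|\ln\varrho|=|a|$. The difference $|\varrho e^{\mathrm iy}-r|^2/\varrho-|e^{\mathrm iy}-r|^2$ does not depend on $y$. Hence
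$$\ln|\varrho e^{\mathrm iy}-r|-\ln|e^{\mathrm iy}-r|-\tfrac12\ln\varrho$$
has constant sign. By Jensen's formula its mean is $\ln\max(\varrho,|r|)-\ln\max(1,|r|)-\frac12\ln\varrho$, which has absolute value at most $|a|/2$. The whole logarithmic ratio thus has mean absolute value at most $3D'|a|$, and Markov's inequality applies.

*Real shift.* Reflecting a root in the unit circle does not change the modulus of the ratio. By this and another approximation, assume all $|r_j|<1$. The logarithmic ratio is then $\operatorname{Re}f(e^{\mathrm iy})$, where
$$f(\omega)=\sum_j\big[\log(1-\bar r_je^{\mathrm ia}\omega)-\log(1-\bar r_j\omega)\big].$$
Each function $y\mapsto\arg(1-\bar r_je^{\mathrm iy})$ has total variation $4\arcsin|r_j|\le2\pi$. So $\mathbb E|\operatorname{Im}f|\le J|a|$, and (F2) applies. ∎

**Lemma 4.** Let $G$ be a random function, holomorphic near $|z|\le2R$. Suppose $\Pr(\ln|G(z)|>\lambda)\le\beta/\lambda$ for all such $z$ and all $\lambda>0$. Then $\Pr(\max_{|z|\le R}\ln|G(z)|>\lambda)\le C\beta/\lambda$.

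*Proof.* Let $u=\max(0,\ln|G|)$, and let $E$ be the event in the conclusion. For each $z$,
$$\mathbb E\big[\sqrt{u(z)}\,\mathbf 1_E\big]\le\int_0^\infty\min(\Pr E,\beta/y^2)\,dy=2\sqrt{\beta\Pr E}.$$
By (F3) and Fubini's theorem, $\sqrt\lambda\Pr E\le C\sqrt{\beta\Pr E}$. ∎

**Lemma 5 (Stability).** Let Assumption 1 hold, and let $g,h$ be independent standard Gaussian vectors. For positive numbers $\tau_i$, put $\rho=\max_i\tau_i$ and $F(z)=\Phi\big((g_i+z\tau_ih_i)_i\big)$.

(a) Let $\lambda\ge1$. Except with probability $C\rho(1+d_0+d/\lambda)$, the line is regular on $|z|\le1$ and $|F'(z)|\le4e^\lambda|F'(0)|$ there.

(b) Except with probability $Cd\rho$, we have $|F(1)-F(0)|\ge|F'(0)|/2$.

(c) Let $n_i=w_i/\tau_i^2$ and $\sigma=\sigma_n(\Pi(g))$. For all $y>0$,
$$\Pr(|F'(0)|>y\sigma)\le4/y^2,\qquad\Pr(|F'(0)|\le y\sigma)\le y .$$

*Proof of (c).* The variables $R_i=|g_i|^2\sim\chi^2_{2w_i}$ are independent of $\Pi(g)$. The chain rule gives $|\nabla_i\Phi(g)|^2=4\nu_i/R_i$. Given $g$, the derivative $F'(0)$ is therefore a centered Gaussian with variance
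$$V^2=\sum_i\frac{\nu_i}{n_i}\cdot\frac{4w_i}{R_i}.$$
Since $\mathbb E[1/R_i]=1/(2w_i-2)\le1/w_i$, we have $\mathbb E[V^2/\sigma^2]\le4$. Convexity of $x\mapsto1/x$ and $\mathbb ER_i=2w_i$ give $\mathbb E[\sigma^2/V^2]\le1/2$. The claims follow from Markov's inequality and the bound on the Gaussian density. In particular, $F'(0)\neq0$ almost surely.

*Proof of (a).*

**Step 1: moving to a torus.** Put $e_i=g_i/|g_i|$. Define a unit vector $f_i\perp e_i$ and a number $\xi_i$ with $\operatorname{Im}\xi_i>0$ by
$$\tau_ih_i/|g_i|=(\operatorname{Re}\xi_i)e_i+(\operatorname{Im}\xi_i)f_i .$$
The $(e_i,f_i)$ are independent uniform orthonormal pairs, and they are independent of $\xi$. Let $\kappa=\max_i|\xi_i|$.

The ratio $|g_i|^2/(|g_i|^2+|h_i|^2)$ is $\mathrm{Beta}(w_i,w_i)$, so it is at most $x$ with probability at most $(4x)^{w_i}$. By (1), $\Pr(\kappa>y\rho)\le(4e/y^2)^2$, and hence $\mathbb E\kappa\le C\rho$. We discard the event $\kappa>1/40$, which has probability at most $C\rho$, and condition on $\xi$.

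Up to a scalar factor, row $i$ of the line is
$$(1+z\xi_i)(e_i-\mathrm if_i)+(1+z\bar\xi_i)(e_i+\mathrm if_i).$$
Its bilinear square is $4(1+z\xi_i)(1+z\bar\xi_i)$, which is nonzero for $|z|\le20$. On this disc, define $\zeta_i(z)$ by
$$e^{\mathrm i\zeta_i(z)}=\frac{1+z\xi_i}{1+z\bar\xi_i},\qquad\zeta_i(0)=0 .$$
Then $|\zeta_i(z)|\le4\kappa|z|$. The $(i,j)$ entry of $\Pi$ along the line is
$$\alpha_{ij}+\beta_{ij}e^{\mathrm i\zeta_i(z)}+\bar\beta_{ij}e^{-\mathrm i\zeta_i(z)},$$
where $\alpha_{ij}=(|e_{ij}|^2+|f_{ij}|^2)/2$ and $\beta_{ij}=\langle e_{ij}-\mathrm if_{ij},e_{ij}-\mathrm if_{ij}\rangle/4$. Consequently,
$$F(z)=P_1(\zeta(z))/P_0(\zeta(z))$$
for trigonometric polynomials $P_1,P_0$ of degrees at most $d,d_0$ that depend only on the pairs $(e_i,f_i)$.

Multiplying each $e_i-\mathrm if_i$ by $e^{\mathrm ix_i/2}$ preserves the law of the pairs, and translates both $P_0$ and $P_1$ by $x$. Their joint law is therefore translation invariant, and we may apply Lem. 3 with $0$ in place of the uniform point.

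**Step 2: the denominator.** Let $G_0(z)=P_0(\zeta(z))/P_0(0)$. By Lems. 3 and 4, $|G_0|\le e$ on $|z|\le8$, except with probability $Cd_0\kappa$. The Schwarz lemma then gives $|G_0-1|\le(e+1)/8<1/2$ on $|z|\le1$. In particular, the line is regular there.

**Step 3: the numerator of the derivative.** For fixed $|z|\le2$, consider
$$W_z=\sum_i\zeta_i'(z)\,(P_0\,\partial_iP_1-P_1\,\partial_iP_0),$$
a trigonometric polynomial of degree at most $2d$. The function $G(z)=W_z(\zeta(z))/W_0(0)$ is holomorphic, and $F'(z)/F'(0)=G(z)/G_0(z)^2$. We claim that
$$\Pr(\ln|G(z)|>\lambda)\le Cd\kappa/\lambda\qquad\text{for all }\lambda>0.\tag{5}$$
If $W_z\equiv0$, then $G(z)=0$. Otherwise $W_z(0)\ne0$ almost surely by translation invariance, and
$$\ln|G(z)|=\ln\Big|\frac{W_z(\zeta(z))}{W_z(0)}\Big|+\ln\Big|\frac{W_z(0)}{W_0(0)}\Big| .$$
Lem. 3 bounds the first term as required.

For the second term, note that $\zeta_i'(z)=\mu_i\zeta_i'(0)$, where $\mu_i=[(1+z\xi_i)(1+z\bar\xi_i)]^{-1}$ satisfies $|\mu_i-1|\le C\kappa$. The contribution of row $i$ to $F'(0)$ is $Y_i=(\operatorname{Im}\xi_i)\langle\nabla_i\Phi(e),f_i\rangle$, with $e=(e_i)_i$. So
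$$\frac{W_z(0)}{W_0(0)}=1+\frac{\sum_i(\mu_i-1)Y_i}{\sum_iY_i}.$$
Condition also on $e$. Each $Y_i$ is then a fixed multiple of a coordinate of a uniform unit vector in dimension $2w_i-1$. Such a coordinate has density proportional to $(1-u^2)^{w_i-2}$. Thus the $Y_i$ are independent, centered, and log-concave.

Let $U=\sum_iY_i$ and $U'=\sum_ia_iY_i$, for real $|a_i|\le a$. By independence, $\operatorname{Var}U'\le a^2\operatorname{Var}U$. Write $U'=a'U+U''$, where $U''$ is uncorrelated with $U$. Then $|a'|\le a$ and $\operatorname{Var}U''\le a^2\operatorname{Var}U$. Unless $U''=0$, (F1) applies to the standardized pair $(U,U'')$, and gives probability at most $C/y$ to the wedge $|x_2|>y|x_1|$. Hence
$$\Pr(|U'|>\lambda|U|)\le Ca/\lambda ,$$
the case $\lambda\le2a$ being trivial. Applying this to the real and imaginary parts of $\mu_i-1$, and using $\ln|1+x|\le|x|$, proves (5).

By Lem. 4, $|G|\le e^\lambda$ on $|z|\le1$, except with probability $Cd\kappa/\lambda$. Combining this with Step 2 and averaging over $\xi$ proves (a).

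*Proof of (b).* Apply (a) with $24\tau$ and $\lambda=1$. Except with probability $Cd\rho$, we get $|F'(z)|\le4e|F'(0)|$ on $|z|\le24$. Since $(4e+1)/24<1/2$, the Schwarz lemma gives $|F'(z)-F'(0)|\le|F'(0)|/2$ on $|z|\le1$. Integrate over $[0,1]$. ∎

### A.5 Convergence Speed

**Proof of Thm. 2.** Let $a\ge e^2$ and $u>0$ be constants to be chosen. Alongside the given monitor, run one round of `DiscMonitor` on the same lists, with $n_i=a(b_i+d^2w_i)$.

For $b_i\ge1$, Markov's inequality and (2), evaluated at $b_i/(b_i+w_i)$, give $\mathbb P(L_i<b_i)\le(e/a)^{w_i}$. For $b_i=0$ this is trivial. By (1), $L_i\ge b_i$ for all $i\in I$, except with probability $(e^2/a)^2$.

Let $\mathcal D$ consist of the $L_i$, the first $L_i$ entries of each list $i\in I$, all other lists, and the given monitor's randomness. Use $\mathcal D$ to simulate the run up to time $t$, and let $X$ be the center of $J_t$. Put $X=0$ if the entries run out or $J_t$ is unbounded. Then $X$ is a function of $\mathcal D$. It remains to bound the probability of
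$$E=\{|X-\varphi(M)|\le u\,\sigma_n(M)\}.$$

Given $\mathcal D$, the rows $M_i$ with $i\in I$ are independent and Dirichlet with parameters $\theta_{ij}+K_{ij}$. The rows $M'_{ij}=A_{ij}/\sum_rA_{ir}$ form a conditionally independent copy. Let $E'$ be the event $E$ with $M'$ in place of $M$. By Jensen's inequality and symmetry,
$$\mathbb P(E)^2\le\mathbb P(E\cap E')\le2\,\mathbb P\big(|\varphi(M)-\varphi(M')|\le2u\,\sigma_n(M)\big).$$

By Lem. 2, we may take $M=\Pi(g)$ on the rows in $I$, $\varphi(M)=F(0)$, and $\varphi(M')=F(1)$. Here $F$ is as in Lem. 5, with $\tau_i=s_i^{-1/2}\le1/(d\sqrt a)$. Parts (b) and (c) of that lemma give
$$\mathbb P(E)^2\le C/\sqrt a+8u .$$
Choose $a$ and $u$, depending only on $\gamma$, so that $\mathbb P(E)+(e^2/a)^2\le\gamma$. Since $\sigma_n=\sigma_{b+d^2w}/\sqrt a$, the theorem holds with $c_\gamma=u/\sqrt a$. ∎

**Proof of Thm. 4.** Consider one round, represented as in Lem. 2. The vectors
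$$\tilde g_i=\frac{\sqrt{s_i}\,g_i+h_i}{\sqrt{1+s_i}},\qquad \tilde h_i=\frac{\sqrt{s_i}\,h_i-g_i}{\sqrt{1+s_i}},\qquad h'_i$$
are independent and standard Gaussian. Define
$$F_1(z)=\Phi\big((g_i+zh_i/\sqrt{s_i})_i\big),\qquad F(z)=\Phi\big((\tilde g_i+zh'_i/\sqrt{1+s_i})_i\big).$$
Here $F$ is the function used by the monitor, $F_1(0)=\varphi(M)$, and $F_1(1)=F(0)$. Invariance of $\Phi$ under row scaling gives
$$F'(0)=\sum_i\frac{\langle\nabla_i\Phi(\tilde g),h'_i\rangle}{\sqrt{1+s_i}},\qquad
F_1'(1)=\sum_i\sqrt{\frac{s_i}{1+s_i}}\;\frac{\langle\nabla_i\Phi(\tilde g),\tilde h_i\rangle}{\sqrt{1+s_i}} .$$
Given $\tilde g$, these are independent centered Gaussians. Since $s_i\ge1$, their standard deviations differ by a factor of at most $\sqrt2$. The tail of the Cauchy law gives $\mathbb P(|F'(0)|>y|F_1'(1)|)\le1/y$.

Let $y,\lambda\ge1$ and $\Lambda=4e^\lambda$. Apply Lem. 5(a) to $F_1$ and to $z\mapsto F(30z)$, and Lem. 5(c) to $F_1$. Except with probability
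$$\frac C{\sqrt s}\Big(1+d_0+\frac d\lambda\Big)+\frac1y+\frac4{y^2},\tag{6}$$
the round is regular and
$$|F(0)-\varphi(M)|\le\Lambda y\,\sigma_n(M),\qquad \varepsilon\le30\Lambda|F'(0)|\le30\Lambda^2y^2\sigma_n(M).$$
Its interval then lies in $J^*=[\varphi(M)\pm31\Lambda^2y^2\sigma_n(M)]$.

Take $y=C_\gamma$ and $\lambda=1+C_\gamma d/\sqrt s$. Under the hypothesis on $s$, the quantity (6) is at most $\gamma/4$. By Markov's inequality, more than half of the rounds have intervals inside $J^*$, except with probability $\gamma/2$. The median interval then lies in $J^*$, which gives the error bound.

Finally, let $N_i$ be the total number of entries of list $i$ assigned to the $m$ rounds. Evaluating (2) at $1+1/(2s_i)$ gives
$$\mathbb P(N_i>a\,m\,n_i)\le\big(2(2/3)^a\big)^{mw_i}.$$
By (1), these probabilities sum to at most $\gamma/2$ for a suitable $a=C_\gamma$. Since $m\le8\ln(2/\delta)$, the bound on the number of visits follows. ∎

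**Proof of Cor. 1.** The Bayesian monitor contains $\varphi(M)$ with probability at least $1-\delta'$. By Thm. 2, $\varepsilon_B\ge c_{\gamma/2}\,\sigma_{b+d^2w}(M)$, except with probability $\gamma/2+\delta'$. Now apply Thm. 4 with $\gamma/2$.

For (a), take $n=a(b+d^2w)$. Then $s\ge ad^2\ge a(1+d_0)^2/4$ and $\sigma_n=\sigma_{b+d^2w}/\sqrt a$. A sufficiently large $a=C_\gamma$ proves the claim.

For (b), we have $d_0=0$ and $\sigma_{sw}=\sqrt{1+d^2/s}\;\sigma_{sw+d^2w}\le e^{d/\sqrt s}\sigma_{sw+d^2w}$. ∎
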